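# Rank-$k$ Batch-Mean Fisher Approximations Remove Exactly $k-1$ Eigenvalues on Gaussian Quadratic Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The practical version of Sherman–Morrison Actor-Critic replaces the Fisher information matrix (FIM) with the outer product of the batch-mean score. This vector has expectation zero, so it consists entirely of sampling noise. We ask how much curvature such noise can correct when each batch is split into $k$ groups.

We answer the question for constant step sizes on a one-state problem with a linear Gaussian policy and a quadratic reward, where the FIM equals the negative Hessian. Let its eigenvalues be $h_1\ge\dots\ge h_d>0$, with $d>k$. With exact gradients and the best damping, the largest step size giving almost sure convergence is
$$\frac1{\min\{h_1,\;h_k+\dots+h_d\}},$$
up to constants depending only on $k$. One batch mean therefore gains at most a constant factor in step size over plain policy gradient, while two half-batch means tolerate an arbitrarily large top eigenvalue. With sampled gradients, exact advantages and sufficiently large batches, the same bounds separate convergence to a small error floor from almost sure divergence.

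## 1 Introduction

Natural policy gradient (NPG) methods precondition the policy gradient with the inverse FIM (Amari, 1998; Kakade, 2001). One benefit concerns the step size. A plain gradient step must be small enough for the most sensitive direction in parameter space, so progress in the other directions is slow. Preconditioning lifts this restriction, but the full FIM is too expensive for large policies.

Huo et al. (2026) propose Sherman–Morrison Actor-Critic (SMAC), which uses a damped rank-1 matrix instead. Their theorem is stated for the outer product of a single score. Their benchmark experiments use a different matrix, $\bar\ell\bar\ell^\top$, where $\bar\ell$ is the average score over a batch of $B=1000$ transitions.

Scores have mean zero, so $\bar\ell$ does not estimate any preferred direction. For independent samples, however, its covariance is the FIM divided by $B$. If one eigenvalue dominates, then $\bar\ell$ usually points almost along its eigenvector. This suggests that SMAC should remove one eigenvalue from the step-size restriction, and that $k$ such vectors should remove $k$.

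This paper shows that the count is off by one. Occasionally the sampled vectors nearly miss a sensitive direction, and the update overshoots. With $k$ vectors and $k$ dominant directions, the overshoots cause divergence. With one spare vector, the other steps compensate for them.

We work with a Gaussian quadratic problem on which exact NPG is Newton's method, and with constant step sizes. In this setting the contributions are:

1. We determine the largest almost surely stable step size under exact gradients and the best damping, for every $k$, every $d>k$ and every spectrum. The bounds match up to constants depending only on $k$.
2. We show that the rank-1 update diverges, for every damping, once its step size exceeds a universal multiple of the limit for plain policy gradient.
3. We prove a linear rate that does not deteriorate as the top $k-1$ eigenvalues tend to infinity. For ill-conditioned problems with a repeated smallest eigenvalue, no tuning improves its order.
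4. We extend the step-size bounds to gradients estimated from the same batch, for exact advantages and sufficiently large batches.

## 2 Related Work

The batch-mean matrix of Huo et al. (2026) is a random low-rank preconditioner that is redrawn at every step. We know of no earlier two-sided characterization of its almost sure stability. The closest work falls into three groups.

**Subsampled natural gradients.** Damped low-rank Fisher matrices can be inverted with the Woodbury formula (Ren and Goldfarb, 2019). Standard analyses show a gain from preconditioning when the sample is large enough to estimate the curvature matrix (Roosta-Khorasani and Mahoney, 2019). Goldshlager et al. (2026) point out that these analyses say little about small samples. They obtain mean-square rates by coupling the gradient and the preconditioner through squared volume sampling. Our setting differs: the gradient is accurate, and only the preconditioner has low rank.

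**Randomized low-rank approximation.** The matrix governing our iteration is a damped Nyström residual. Frangella et al. (2023), building on Halko et al. (2011), bound the expected norm of the undamped residual. With $k$ Gaussian vectors, their Proposition 2.2 is free of at most the top $k-2$ eigenvalues, and their solver keeps one sketch throughout. Sketch-and-project methods redraw the sketch and can also be insensitive to top eigenvalues (Dereziński and Rebrova, 2024), but their steps are projections and cannot overshoot. Our convergence result includes cases where even the mean iterate diverges, which no mean-square argument can reach.

**Products of random matrices.** Altschuler and Parrilo (2024) use logarithmic potentials and martingales to study random scalar step sizes on separable problems. We use these tools for matrices that do not commute. The instability at $k=1$ is of the weak-coupling type found by Derrida and Hilhorst (1983), which Genovese et al. (2017) established rigorously for a family of positive $2\times2$ matrices. Our averaging over planar rotations follows Herman (1983) and Avila and Bochi (2002).

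## 3 Preliminaries

**Policy and objective.** There is one state, and actions lie in $\mathbb R^d$. The policy and reward are
$$\pi_\theta=\mathcal N(\Phi\theta,I),\qquad r(a)=-\tfrac12|a-a^\star|^2,$$
where $\Phi$ is invertible. With $y=\Phi\theta-a^\star$, the expected reward $J$ satisfies $J^\star-J(\theta)=|y|^2/2$.

**Fisher information matrix.** The FIM is $H=\Phi^\top\Phi=-\nabla^2J$. The updates below commute with orthogonal changes of coordinates. We may therefore take
$$H=\operatorname{diag}(h_1,\dots,h_d),\qquad h_1\ge\dots\ge h_d>0,\qquad \Phi=H^{1/2}.$$
Exact NPG with unit step reaches the optimum in one iteration. Plain policy gradient converges from every starting point exactly when $0<\eta<2/h_1$.

**Scores and advantages.** A batch consists of $B$ actions $a_i=\Phi\theta+\varepsilon_i$, with independent $\varepsilon_i\sim\mathcal N(0,I)$. The scores, exact advantages and sampled gradient are
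$$\ell_i=H^{1/2}\varepsilon_i,\qquad A_i=-y^\top\varepsilon_i-\tfrac12(|\varepsilon_i|^2-d),\qquad \hat g=\frac1B\sum_iA_i\ell_i .$$

## 4 Batch-Mean NPG Approximation

### 4.1 Split-Batch Update

Split a fresh batch into $k$ equal groups with mean scores $\bar\ell_1,\dots,\bar\ell_k$. For a step size $\eta>0$ and damping $\lambda>0$, set
$$\theta_{t+1}=\theta_t+\eta\Big(I+\frac{B}{k\lambda}\sum_{m=1}^k\bar\ell_m\bar\ell_m^\top\Big)^{-1}\hat g. \tag{1}$$
Given these vectors, the update costs $\mathcal O(k^2d)$ operations. For $k=1$ it is the practical SMAC ascent step, with damping $\lambda/B$ and step size $\eta\lambda/B$ in the notation of Huo et al. Our normalization makes $\eta$ directly comparable with the step size of plain policy gradient.

Let $Z\in\mathbb R^{d\times k}$ have columns $\sqrt{B/k}\,H^{-1/2}\bar\ell_m$. Its entries are independent standard Gaussians for every $B$. Define $M=I-\eta R$, where
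$$R=(H^{-1}+ZZ^\top/\lambda)^{-1}=H-HZ(\lambda I+Z^\top HZ)^{-1}Z^\top H. \tag{2}$$
Then (1) becomes
$$y_{t+1}=y_t-\eta R_t(\hat\Sigma_ty_t+\hat c_t), \tag{3}$$
with $\hat\Sigma=\frac1B\sum_i\varepsilon_i\varepsilon_i^\top$ and $\hat c=\frac1{2B}\sum_i(|\varepsilon_i|^2-d)\varepsilon_i$. Replacing $\hat g$ by the exact gradient gives
$$y_{t+1}=M_ty_t, \tag{4}$$
where the $M_t$ are independent copies of $M$.

### 4.2 Convergence Analysis

The step-size restriction is governed by
$$L_k=\min\Big\{h_1,\ \sum_{j\ge k}h_j\Big\}.$$
We state the results here and prove them in the appendix.

**Theorem 1 (exact gradient).** *For each $k\ge1$ there are constants $c_k,C_k>0$ such that iteration (4) has the following properties, for every $d>k$, every $H$ and every $y_0\ne0$.*

*(a) If $\lambda=L_k$ and $\eta\le c_k/L_k$, then*
$$\mathbb E|y_t|^{3/4}\le C_k\,e^{-c_k\eta h_dt}\,|y_0|^{3/4}.$$
*In particular, $\limsup_t t^{-1}\log|y_t|\le-c_k\eta h_d$ almost surely.*

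*(b) If $\eta\ge C_k/L_k$, then for every $\lambda>0$,*
$$\liminf_t\,t^{-1}\log|y_t|>0\quad\text{almost surely.}$$

*(c) If $h_{d-1}=h_d$ and $\eta h_d<1$, then for every $\lambda>0$, $\liminf_t t^{-1}\log|y_t|\ge\log(1-\eta h_d)$ almost surely.*

Since $h_k\le L_k\le h_k+\dots+h_d$, the first $k-1$ eigenvalues can be arbitrarily large, while the $k$-th always limits the step size. For the rank-1 method, $L_1=h_1$.

Suppose that $h_{d-1}=h_d$ and $L_k\ge2C_kh_d$. Parts (b) and (c) then show that no choice of $\eta$ and $\lambda$ gives a decay exponent above $2C_kh_d/L_k$. Part (a) attains this order.

**Theorem 2 (sampled gradient).** *Consider iteration (3), with $d>k$ and $B$ a multiple of $k$.*

*(a) Let $\lambda=L_k$ and $\eta\le c_k/L_k$. There are $B_0$ and $C$, depending only on $k$, $d$ and $\eta h_d$, such that for $B\ge B_0$,*
$$\mathbb E|y_t|^{3/4}\le Ce^{-c_k\eta h_dt/2}|y_0|^{3/4}+CB^{-3/8}.$$

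*(b) Let $\lambda>0$ and $\eta\ge C_k/L_k$. There is $B_0$, depending on $k,H,\lambda,\eta$, such that for $B\ge B_0$ and every $y_0$, $J(\theta_t)\to-\infty$ almost surely.*

In part (a), neither the required batch size nor the error floor grows with $h_1,\dots,h_{k-1}$ at a fixed admissible step size.

### 4.3 A Toy Problem

Take $H=\operatorname{diag}(h,1,1)$ with $h$ large, and use exact gradients. Theorem 1 gives the last two rows of this table.

| Method | Largest stable step size | Best almost sure decay exponent |
|---|---|---|
| Policy gradient | $2/h$ | $\Theta(1/h)$ |
| One batch mean | $\Theta(1/h)$ | $\Theta(1/h)$ |
| Two half-batch means | $\Theta(1)$ | $\Theta(1)$ |

A typical step would not predict the second row. For $k=1$ and $Z=(z_1,z_2,z_3)^\top$, equation (2) gives $R_{11}\le(\lambda+z_2^2+z_3^2)/z_1^2$. At fixed damping, the preconditioned curvature is therefore bounded in probability as $h\to\infty$.

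The average step would not predict the third row. By sign symmetry $\mathbb ER$ is diagonal, so $\mathbb Ey_{t,1}=(1-\eta\,\mathbb ER_{11})^ty_{0,1}$. For $k=2$,
$$\mathbb ER_{11}\ge\mathbb E\,(1/h+\chi^2_2/\lambda)^{-1}\longrightarrow\infty\qquad(h\to\infty).$$
Take $\lambda=2$, $\eta=c_2/2$, $y_{0,1}\ne0$ and $h$ large. The expected suboptimality then grows exponentially, although almost every run converges linearly.

## 5 Conclusion

On Gaussian quadratic problems, $k$ freshly sampled mean scores remove exactly $k-1$ eigenvalues from the step-size restriction. Splitting the SMAC batch in two turns at most a constant-factor gain into an unbounded one, and keeps the update linear in $d$.

The analysis assumes that the FIM equals the negative Hessian, and its constants are not optimized. The divergence result does not cover line search, clipping, momentum or a frozen preconditioner. We report no experiments, and the results do not conflict with the benchmark gains reported by Huo et al.

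## References

- J. M. Altschuler and P. A. Parrilo. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790, 2024.
- S. Amari. Natural gradient works efficiently in learning. *Neural Computation* 10, 1998.
- A. Avila and J. Bochi. A formula with some applications to the theory of Lyapunov exponents. *Israel J. Math.* 131, 2002.
- A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.
- M. Dereziński and E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. *SIAM J. Math. Data Sci.* 6, 2024.
- B. Derrida and H. J. Hilhorst. Singular behaviour of certain infinite products of random $2\times2$ matrices. *J. Phys. A* 16, 1983.
- Z. Frangella, J. A. Tropp and M. Udell. Randomized Nyström preconditioning. *SIAM J. Matrix Anal. Appl.* 44, 2023.
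- G. Genovese, G. Giacomin and R. L. Greenblatt. Singular behavior of the leading Lyapunov exponent of a product of random $2\times2$ matrices. *Comm. Math. Phys.* 351, 2017.
- G. Goldshlager, J. Hu and L. Lin. A sketch-and-project analysis of subsampled natural gradient algorithms. *ICML*, 2026. arXiv:2508.21022.
- N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. *SIAM Review* 53, 2011.
- M. Herman. Une méthode pour minorer les exposants de Lyapounov. *Comment. Math. Helv.* 58, 1983.
- Y. Huo, S. P. Dash, R. Stoican, S. Kaski and M. Sun. Rank-1 approximation of inverse Fisher for natural policy gradients in deep reinforcement learning. *TMLR*, 2026. arXiv:2601.18626.
- S. Kakade. A natural policy gradient. *NeurIPS*, 2001.
- Y. Ren and D. Goldfarb. Efficient subsampled Gauss-Newton and natural gradient methods for training neural networks. arXiv:1906.02353, 2019.
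- F. Roosta-Khorasani and M. W. Mahoney. Sub-sampled Newton methods. *Math. Program.* 174, 2019.

## A Appendix

### A.1 Notations

The rows of $Z$ are $z_1,\dots,z_d\in\mathbb R^k$, and $\xi$ denotes a standard normal variable. In one-step calculations, $y_j$ is a coordinate of $y$ and a prime marks the value after the step. Positive constants $c,C$ depend only on $k$ unless stated otherwise, and may change between lines. Other auxiliary symbols are local to each argument.

We use three elementary facts.

- The substitution $(H,\lambda,\eta)\mapsto(sH,s\lambda,\eta/s)$ leaves $M$ unchanged.
- We have $0\preceq R\preceq H$.
- If $Y$ is an $r\times k$ standard Gaussian matrix with $1\le r<k$, each diagonal entry of $(YY^\top)^{-1}$ has law $1/\chi^2_{k-r+1}$. Hence $W=\|(YY^\top)^{-1}\|$ satisfies
$$\mathbb P(W>x)\le Cx^{-(k-r+1)/2},\qquad \mathbb EW=\infty\ \text{ if } r=k-1. \tag{5}$$

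### A.2 Helper Lemmas

**Lemma 1.** *For an index set $\mathcal I$, let $G=\lambda I+\sum_{j\notin\mathcal I}h_jz_jz_j^\top$ and $q=\sum_{j\notin\mathcal I}h_jy_jz_j$. Then*
$$(Ry)_{\mathcal I}=(H_{\mathcal I}^{-1}+Z_{\mathcal I}G^{-1}Z_{\mathcal I}^\top)^{-1}(y_{\mathcal I}-Z_{\mathcal I}G^{-1}q).$$

*Proof.* Put $w=Ry$ and $x=Z^\top w/\lambda$. By (2), $w_j=h_j(y_j-z_j^\top x)$ for every $j$. Substituting the equations with $j\notin\mathcal I$ into $\lambda x=Z^\top w$ gives $Gx=Z_{\mathcal I}^\top w_{\mathcal I}+q$. Substitute this into the remaining equations. ∎

**Lemma 2.** *Let $w_1\ge w_2\ge\dots\ge0$ be finitely many weights. Let $g_1\ge\dots\ge g_k$ be the eigenvalues of $G=\lambda I+\sum_jw_jz_jz_j^\top$, and put $t_m=\lambda+\sum_{j\ge m}w_j$. For $m\le k$,*
$$g_m\le\lambda+\sum_{j\ge m}w_j|z_j|^2,\qquad \mathbb E(t_m/g_m)^{1/4}\le C.$$

*Proof.* The first bound is Weyl's inequality. For the second, interlacing with the leading $m\times m$ block reduces the claim to $m=k$.

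Let $\Omega=\operatorname{diag}(w_j)$, and let $\zeta_1,\dots,\zeta_k$ be the columns of the Gaussian matrix. Let $P$ project onto the orthogonal complement of $\Omega^{1/2}\zeta_2,\dots,\Omega^{1/2}\zeta_k$. Then
$$1/(G^{-1})_{11}=\min_{x_1=1}x^\top Gx\ge\lambda+|P\Omega^{1/2}\zeta_1|^2,\qquad \operatorname{tr}(P\Omega)\ge\sum_{j\ge k}w_j.$$
Given $P$, this lower bound is at least $t_k$ times a convex combination of $1$ and $\chi_1^2$ variables. By Jensen's inequality, such a combination has moment of order $-1/4$ at most $\mathbb E|\xi|^{-1/2}<\infty$. The same holds for each diagonal entry, and $g_k^{-1/4}\le\sum_i((G^{-1})_{ii})^{1/4}$. ∎

**Lemma 3.** *Define $U(\zeta)=\mathbb E\log|\xi-\zeta|-\mathbb E\log|\xi|$ for $\zeta\in\mathbb C$. Then $U$ is positive and increasing on $(0,\infty)$. For real $\gamma,\alpha$ and $b\ge0$, put*
$$\Lambda=\mathbb E\log\frac{|\xi^2+\gamma\xi+\alpha|}{\xi^2+b^2}.$$

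1. *Always, $\Lambda\ge-3b$.*
2. *If $\alpha\le-\rho^2$ with $\rho>0$, then $\Lambda\ge U(\rho)-3b$.*
3. *If $\alpha\ge b^2$, then $\Lambda\ge-3\min\{b,|\gamma|\}$.*

*Proof.* The variable $|\xi-x|$ is stochastically strictly increasing in $|x|$. Thus $U(x+is)$ increases in both $|x|$ and $|s|$, and $U\ge0$. For $s>0$,
$$\frac{d}{ds}U(is)=\mathbb E\frac{s}{\xi^2+s^2}\le\sqrt{\pi/2}<\frac32.$$
If $\zeta_1,\zeta_2$ are the roots of the numerator, then $\Lambda=U(\zeta_1)+U(\zeta_2)-2U(ib)$. This gives the first bound. In the second case, a real root has modulus at least $\rho$. In the third, both roots satisfy $|\operatorname{Im}\zeta|\ge(b-|\gamma|)_+$. ∎

We also use the inequality of Carbery and Wright (2001). A nonzero polynomial $P$ of degree at most $D$, in any number of independent standard Gaussians, satisfies $\mathbb P(|P|\le x\|P\|_{L^2})\le C_0Dx^{1/D}$ with $C_0$ universal. Together with Chebyshev's inequality, this gives
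$$\mathbb E\big(\log|P|-\log\|P\|_{L^2}\big)^2\le C(D). \tag{6}$$

Call $V$ a *gauge* if it is a nondecreasing function of $|y_1|,\dots,|y_d|$, homogeneous of degree one, and positive when all coordinates are nonzero.

**Lemma 4.** *Suppose a gauge satisfies $\mathbb E\log V(My)\ge\log V(y)+\chi$ whenever all coordinates of $y$ are nonzero. Then, from any nonzero starting point, (4) satisfies $\liminf_t t^{-1}\log|y_t|\ge\chi$ almost surely.*

*Proof.* By (2), $(My)_j$ is a polynomial in $Z$ of degree at most $2k$, divided by $\det(\lambda I+Z^\top HZ)$. For $y\ne0$ this polynomial is nonzero, by Lemma 1 with $\mathcal I=\{j\}$. Indeed, if $y_j\ne0$ then $(My)_j\to y_j$ as $|z_j|\to\infty$, and if $y_j=0$ then $q\ne0$ almost surely.

So all coordinates are almost surely nonzero from the first step on. By (6), their logarithms have uniformly bounded conditional variance. The function $\log V$ is 1-Lipschitz in these logarithms for the maximum norm, so its conditional variance is bounded too. The martingale strong law and the bound $V(y)\le V(1,\dots,1)|y|$ finish the proof. ∎

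### A.3 Convergence of the Split-Batch Update

We prove Theorem 1(a). Rescale so that $\lambda=L_k=1$, and start from a unit vector.

Let $K\ge1$ be a constant fixed below, with $K=1$ if $k=1$. Put $\mu=1/(1+kK)$ and assume $\eta K\le1/4$. Let $r$ be the number of eigenvalues above $K$. Since $h_k\le1$, we have $r\le k-1$. For $j>r$,
$$R_{jj}\ge\frac1{(R^{-1})_{jj}}=\frac{h_j}{1+h_j|z_j|^2},\qquad \mathbb E\frac{h_j}{1+h_j|z_j|^2}\ge\mu h_j. \tag{7}$$
If $r=0$, then $M^2\preceq I-\eta R$. As $\mathbb ER$ is diagonal, $\mathbb E|y_t|^2\le(1-\mu\eta h_d)^t$, which suffices.

Assume now that $r\ge1$. Then $\sum_{j\ge k}h_j=1$ and $\sum_{j>r}h_j\le kK$. Take $\mathcal I=\{1,\dots,r\}$ in Lemma 1 and put $W=\|(Z_{\mathcal I}Z_{\mathcal I}^\top)^{-1}\|$. The rows outside $\mathcal I$, and hence $G$, are independent of $W$.

We compute second moments conditionally on the whole sequence $(W_t)$, and then average their $p$-th powers with $p=3/8$.

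**Bounding the conditional second moments.** Given $(W_t)$, the matrices $Z_t$ are independent. Each is invariant in law under sign changes of rows and under permutations of the first $r$ rows. In particular, $\mathbb E[M_{ji}M_{jl}\mid W]=0$ for $i\ne l$. Hence $m_j(t)=\mathbb E[y_{t,j}^2\mid (W_s)_s]$ obeys
$$m_j'=\sum_i\mathbb E[M_{ji}^2\mid W]\,m_i .$$

By Lemma 1, the leading $r\times r$ block of $R$ satisfies
$$(K^{-1}I+Z_{\mathcal I}Z_{\mathcal I}^\top)^{-1}\preceq R_{\mathcal I\mathcal I}\preceq W\|G\|\,I. \tag{8}$$
The left side has trace at least $(K^{-1}+W^{-1})^{-1}$. By permutation symmetry, for each $i\le r$,
$$\sum_{j\le r}\mathbb E[M_{ji}^2\mid W]\le X:=1-\frac{2\eta}{r(K^{-1}+W^{-1})}+\eta^2W^2\,\mathbb E\|G\|^2 .$$

For the off-diagonal entries, let $w$ be column $i$ of $R$. Then $R_{ii}=w^\top R^{-1}w\ge|Z^\top w|^2$, and $R_{ji}=-h_jz_j^\top Z^\top w$ for $j\ne i$. Thus $R_{ji}^2\le h_j^2|z_j|^2R_{ii}$. Equation (2) also gives $|R_{ji}|\le h_ih_j|z_i||z_j|$. Therefore
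$$\mathbb E[R_{ji}^2\mid W]\le\begin{cases}CWh_j^2,& i\le r<j,\\ Ch_i^2h_j^2,& i,j>r,\ i\ne j.\end{cases}$$

Put $a=\sum_{j\le r}m_j$ and $f=a+\sum_{j>r}h_j^2m_j$. Combining these estimates with (7),
$$\begin{aligned}a'&\le Xa+C\eta^2(1+W)f,\\ m_j'&\le(1-\mu\eta h_j)m_j+C\eta^2(1+W)h_j^2f\qquad(j>r).\end{aligned} \tag{9}$$

**Bounding $\mathbb EX^p$.** For $0\le\alpha\le1/2$ and $\beta\ge0$, we have $(1-\alpha+\beta)^p\le1-p\alpha+\min\{\beta,\beta^p\}$. Hence
$$\mathbb EX^p\le1-\frac{2p\eta}{r}\,\mathbb E\frac1{K^{-1}+W^{-1}}+\mathbb E\|G\|^2\;\mathbb E\min\{(\eta W)^2,(\eta W)^{3/4}\}.$$

If $r=k-1$, then $\mathbb E\|G\|^2$ is bounded independently of $K$. Integrating the tail bound (5) shows that the last term is at most $C\eta$, with $C$ independent of $K$. Meanwhile $\mathbb E(K^{-1}+W^{-1})^{-1}\to\mathbb EW=\infty$ as $K\to\infty$. Fix $K=K(k)$ so that the negative term is at least $2C\eta$ in size.

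If $r\le k-2$, then (5) bounds the last term by $C\eta^{3/2}$. In both cases, for $\eta\le c$,
$$\mathbb EX^p\le1-c\eta. \tag{10}$$

**Bounding one block of $N=\lceil1/\eta\rceil$ steps.** Let $Y=1+C_1\eta^2(1+W)^2$. For $C_1$ large, $X\le Y$, and by (9) both $f$ and $\sum_jm_j$ grow by a factor of at most $Y$ per step. Define
$$\Xi=\prod_{t<N}X_t,\qquad \Pi=\prod_{t<N}Y_t,\qquad S=\sum_{t<N}\frac{C\eta^2(1+W_t)}{Y_t},\qquad \Theta=\Pi S.$$
Iterating (9) gives
$$\begin{aligned}a(N)&\le\Xi\,a(0)+\Theta f(0),\\ m_j(N)&\le e^{-\mu h_j}m_j(0)+h_j^2\,\Theta f(0)\qquad(j>r).\end{aligned} \tag{11}$$

By (10), $\mathbb E\Xi^p\le\rho$ for a constant $\rho<1$. By (5), $\mathbb EY^{2/5}\le1+C\eta$, so $\mathbb E\Pi^{2/5}\le C$.

Each term of $S$ equals $C\eta\,\psi(\eta(1+W_t))$, where $\psi(x)=x/(1+C_1x^2)$ is bounded and vanishes at zero. Thus $S\le C$, and $\mathbb ES\to0$ as $\eta\to0$. Hölder's inequality gives
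$$\delta:=\mathbb E\Theta^p\le(\mathbb E\Pi^{2/5})^{15/16}(\mathbb ES^6)^{1/16}\longrightarrow0\qquad(\eta\to0).$$
This limit is uniform in $H$, because the law of $W$ depends only on $r$ and $k$.

**Combining the blocks.** Let $\Theta_l$ be the value of $\Theta$ in block $l$, and put $\phi_n=\mathbb Ef(nN)^p$. The variables of a block are independent of the conditional moments at its start. From (11),
$$\mathbb Ea(nN)^p\le\rho^n+\delta\sum_{l<n}\rho^{n-1-l}\phi_l,$$
and for $j>r$,
$$m_j(nN)\le e^{-\mu h_jn}m_j(0)+h_j^2\sum_{l<n}e^{-\mu h_j(n-1-l)}\Theta_lf(lN). \tag{12}$$
For $j>r$ and $s\in\{1,2,3\}$, we also have
$$h_j^se^{-\mu h_jn}\le C(n+1)^{-s}e^{-\mu h_dn/2}. \tag{13}$$

Multiply (12) by $h_j^2$ and sum over $j>r$. Use (13) with $s=2$ for the first term. For the second, use $s=3$ and $\sum_{j>r}h_j\le C$. Take $p$-th powers and add the bound on $a$. With $\kappa=ch_d$ for a small constant $c$, and recalling $h_d\le1$, we obtain
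$$\phi_n\le C(n+1)^{-3/4}e^{-\kappa n}+C\delta\sum_{l<n}(n-l)^{-9/8}e^{-\kappa(n-l)}\phi_l .$$
Now $\sum_{l<n}(n-l)^{-9/8}(l+1)^{-3/4}\le C(n+1)^{-3/4}$. Once $\eta$, and hence $\delta$, is small, induction gives $\phi_n\le C(n+1)^{-3/4}e^{-\kappa n}$.

Next sum (12) without weights and use (13) with $s=1$:
$$\mathbb E\Big(\sum_{j=1}^d m_j(nN)\Big)^p\le Ce^{-\kappa n}\Big(1+\sum_{l<n}(n-l)^{-3/8}(l+1)^{-3/4}\Big)\le Ce^{-\kappa n}.$$
Times inside a block cost a further factor $\mathbb E\Pi^p\le C$. Conditional Jensen gives $\mathbb E|y_t|^{3/4}\le\mathbb E(\sum_jm_j(t))^p$. Since $N\le2/\eta$, the moment bound follows. Markov's inequality and the Borel–Cantelli lemma give the almost sure rate. ∎

### A.4 Divergence Above the Threshold

We prove Theorem 1(b). Rescale so that $\eta=1$, and put $T=\lambda+\sum_{j>k}h_j$. The hypothesis implies
$$h_1\ge C_k,\qquad h_k+T\ge C_k. \tag{14}$$
By Lemma 4, it suffices to find a gauge whose logarithm has positive drift, uniformly over vectors $y$ with nonzero coordinates. The gauge depends on the size of $T$.

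**Large $T$.** By Lemma 1 with $\mathcal I=\{1\}$,
$$\frac{y_1'}{y_1}=\frac{P(z_1)}{1/h_1+z_1^\top G^{-1}z_1}.$$
Given the other rows, $P$ is a quadratic polynomial with $P(0)=1/h_1-1$. If $h_1\ge2$, equivalence of norms on quadratics in $k$ variables gives $\|P\|_{L^2}\ge c$. Then (6) gives $\mathbb E\log|P|\ge-C$.

Lemma 2 applies to $G$ with $t_k=T$. So the fourth root of the denominator has mean at most $C\min\{h_1,T\}^{-1/4}$. By Jensen's inequality,
$$\mathbb E\log|y_1'/y_1|\ge\log\min\{h_1,T\}-C. \tag{15}$$

**Intermediate $T$.** Fix $i\le k$ and take $\mathcal I=\{i\}$. Let $\xi_l$ and $q_l$ be the coordinates of $z_i$ and $q$ in an eigenbasis of $G$. Lemma 1 reads
$$\frac{y_i'}{y_i}=\frac{\xi_k^2+(q_k/y_i)\xi_k+g_k(\beta-1+\zeta)}{\xi_k^2+g_k\beta},$$
where
$$\beta=\frac1{h_i}+\sum_{l<k}\frac{\xi_l^2}{g_l},\qquad \zeta=\sum_{l<k}\frac{\xi_lq_l}{g_ly_i}.$$

For $k\ge2$, let $W$ be the variable in (5) for the rows $z_j$ with $j\le k$, $j\ne i$. Then $g_{k-1}\ge h_k/W$. For $k=1$, set $W=0$. In both cases,
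$$\beta\le\frac{1+|z_i|^2W}{h_k},\qquad g_k\le\lambda+\sum_{j>k}h_j|z_j|^2 .$$
The two upper bounds are independent, and $\mathbb E\sqrt W\le C$. Hence $\mathbb E\sqrt{g_k\beta}\le C\sqrt{T/h_k}$. Lemma 3(1), applied to $\xi_k$, gives
$$\mathbb E\log|y_i'/y_i|\ge-C\sqrt{T/h_k}\qquad(i\le k). \tag{16}$$

For $h_k\ge C$ and a small constant $c$, the event $\{\beta\le1/2,\ g_k\ge2c^2T\}$ has probability at least $1/2$, by the bound on $\beta$ and Lemma 2. Changing the sign of $(\xi_l)_{l<k}$ preserves this event and reverses $\zeta$. So $g_k(\beta-1+\zeta)\le-c^2T$ with probability at least $1/4$. Lemma 3(2) improves (16) to
$$\mathbb E\log|y_i'/y_i|\ge\tfrac14U(c\sqrt T)-C\sqrt{T/h_k}. \tag{17}$$

For small $T$, we combine two components. Let $V_1,V_2>0$ and $\omega=V_1/(V_1+V_2)$. Direct expansion gives
$$\log\frac{V_1'+V_2'}{V_1+V_2}=\omega\log\frac{V_1'}{V_1}+(1-\omega)\log\frac{V_2'}{V_2}+\mathrm{KL}(\omega\|\omega'). \tag{18}$$
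The last term is a Bernoulli relative entropy, and it is at least $(\sqrt\omega-\sqrt{\omega'})^2$.

**Small $T$ and $k\ge2$.** Take $\mathcal I=\{1,2\}$ and put
$$u=(y_1,y_2),\qquad V_i=y_i^2,\qquad D=H_{\mathcal I}^{-1},\qquad S=Z_{\mathcal I}G^{-1}Z_{\mathcal I}^\top .$$
Let $\mathcal E$ be the event that $S$ has one eigenvalue in $[1/8,5]$ and the other at least $16$. We first show that $\mathbb P(\mathcal E)\ge c\sqrt T$ for small $T$ and large $h_k$.

By Lemma 2, there is $\delta=\delta(k)>0$ such that, with probability at least $1/2$,
$$\delta T\le g_{k-1}\le T/\delta,\qquad g_{k-2}\ge\delta h_k\ \text{ if }k\ge3.$$
Condition on such a $G$, and assume $T\le\delta/16$ and $h_k\ge4k/\delta$. Write $S=\sum_lx_lx_l^\top/g_l$ with independent $x_l\sim\mathcal N(0,I_2)$. With probability at least $c\sqrt T$, both of the following hold:

- $|x_l|\le2$ for all $l$, and $|x_k|\ge1$;
- the component of $x_{k-1}$ normal to $x_k$ has length in $[\sqrt{g_{k-1}},2\sqrt{g_{k-1}}]$.

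The sum of the last two terms of $S$ then has determinant at least $1/g_k$ and trace at most $8/g_k$. So $\lambda_{\min}(S)\ge1/8$. Testing $S$ on the unit normal to $x_k$ gives $\lambda_{\min}(S)\le5$. Finally, $\lambda_{\max}(S)\ge1/g_k\ge16$. This proves the probability bound.

Replace $Z_{\mathcal I}$ by $OZ_{\mathcal I}$, where $O$ is a rotation through an independent uniform angle $\varphi$. This changes neither the law of $Z$ nor the event $\mathcal E$. Let $N=S^{-1}$ and $x=NZ_{\mathcal I}G^{-1}q$, both computed before the rotation. Lemma 1 gives
$$u'=u-(I+ONO^\top D)^{-1}(ONO^\top u-Ox).$$
Identify $\mathbb R^2$ with $\mathbb C$ and write $Nw=n_+w+n_-\bar w$. Here $n_+=\operatorname{tr}N/2$, and $|n_-|$ is half the eigenvalue gap of $N$. At $D=0$,
$$u'=(1-n_+)u+e^{i\varphi}x-n_-e^{2i\varphi}\bar u. \tag{19}$$

By homogeneity, assume $|(u,x)|=1$. On $\mathcal E$, the matrix $N$ lies in the compact set of symmetric matrices with one eigenvalue in $[1/5,8]$ and the other in $[0,1/16]$. On this set $n_-\ne0$, so (19) is a nonconstant polynomial in $e^{i\varphi}$.

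Such a polynomial meets each line through the origin at only finitely many angles $\varphi$. Indeed, its component normal to the line is a nonzero trigonometric polynomial. It follows that $\operatorname{Var}_\varphi\sqrt{\omega'}>0$ at $D=0$.

By dominated convergence, this variance is jointly continuous in $(u,x,N,D)$ at every such point. By compactness, it is at least a universal constant whenever $\|D\|\le1/h_k$ is small enough. Equations (16) and (18) now give
$$\mathbb E\log\frac{|u'|^2}{|u|^2}\ge c\sqrt T-C\sqrt{T/h_k}>0 \tag{20}$$
for large $h_k$.

**Small $T$ and $k=1$.** Write $y=(u,v)$, $Z=(\xi,w)$ and $H=\operatorname{diag}(h,H_\perp)$, where $u,\xi,h$ are scalars. Put
$$\tau=\lambda+w^\top H_\perp w,\qquad q=w^\top H_\perp v,\qquad b^2=\tau/h .$$
Equation (2) gives
$$u'=u-\frac{\tau u-\xi q}{\xi^2+b^2},\qquad v'=\tilde v+\frac{\xi u}{\xi^2+b^2}H_\perp w, \tag{21}$$
where
$$\tilde v=v-H_\perp v+\frac{q\,H_\perp w}{h(\xi^2+b^2)}.$$
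The vector $\tilde v$ is even in $\xi$. Assume $T\le1/2$. Then $|\tilde v|\le|v|$, because the lower diagonal block of $R$ lies between $0$ and $H_\perp\preceq I$.

Let $\nu=\sqrt T$ and $\epsilon=\|H_\perp\|_F/\nu\le\nu$. We use the gauge $(V_1+V_2)^4$, where
$$V_1=(\epsilon|u|)^{1/4},\qquad V_2=|v|^{1/4}.$$
With $s=\epsilon|u|/|v|$, we have $\omega=s^{1/4}/(1+s^{1/4})$. Normalize $|v|=1$, and put $a=|H_\perp v|$ and $s_0=\epsilon a/\nu$. Then
$$h_d\le a\le\epsilon\nu\le\nu^2,\qquad (a/\nu)^2\le s_0\le1. \tag{22}$$

*The drift of $\log|v|$.* Let $m=1-v^\top H_\perp v\ge1-a\ge1/2$. By (21),
$$v^\top v'=m\,\frac{\xi^2+(qu/m)\xi+b^2+q^2/(hm)}{\xi^2+b^2}.$$
We have $\mathbb Eb\le\nu h^{-1/2}$ and $\mathbb E|qu/m|\le2a|u|\le2\nu s$. Lemma 3(3) yields
$$\mathbb E\log|v'|\ge-2a-6\nu\min\{h^{-1/2},s\}\ge-2a-6\nu h^{-3/8}s^{1/4}. \tag{23}$$

*The relative entropy.* Each of $\tau/\nu^2$, $|H_\perp w|^2/(\epsilon\nu)^2$ and $q^2/a^2$ is a convex combination of $1$ and $\chi_1^2$ variables. As in Lemma 2, each has mean one and a bounded moment of order $-1/4$. So for a universal $\delta\in(0,1)$, with probability at least $1/2$,
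$$\frac{\tau}{\nu^2},\quad \frac{|H_\perp w|}{\epsilon\nu},\quad \frac{|q|}{a}\ \in\ [\delta,1/\delta].$$
Fix such a $w$. Let $\kappa\in(0,1]$, $h\ge1/(\delta\kappa^2)$ and $\kappa\nu\le|\xi|\le2\kappa\nu$. Then $b^2\le\xi^2$, and therefore
$$\frac1{4\kappa\nu}\le\frac{|\xi|}{\xi^2+b^2}\le\frac1{\kappa\nu},\qquad \frac{\delta}{8\kappa^2}\le\frac{\tau}{\xi^2+b^2}\le\frac1{\delta\kappa^2}.$$
Put $s_1=24/\delta^2$. There are two cases.

- If $s>s_1$, take $\kappa=1$. By (21), $\epsilon|u'|\le3s/\delta$. For at least one sign of $\xi$, $|v'|\ge\delta s/4$. For that sign, $s'\le s_1/2$.

- If $s\le s_1$, take $\kappa=\delta^2/(32(1+s_1))$. By (21), $|v'|\le(1+s/\kappa)/\delta$. For at least one sign of $\xi$, $\epsilon|u'|\ge\frac{\delta}{16\kappa}(s/\kappa+s_0)$. For that sign, using $s_0\le1$,
$$s'\ge2(1+s_1)\frac{s/\kappa+s_0}{1+s/\kappa}\ge2(1+s_1)\frac{s+s_0}{1+s}\ge2(s+s_0).$$

In each case, the event has probability at least $c\nu$. On it, the formula for $\omega$ gives $(\sqrt\omega-\sqrt{\omega'})^2\ge c(\omega+s_0^{1/4})$.

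Insert this bound, (16) and (23) into (18), and use $(1-\omega)s^{1/4}=\omega$:
$$\mathbb E\log\frac{V_1'+V_2'}{V_1+V_2}\ge c\nu(\omega+s_0^{1/4})-C\nu h^{-3/8}\omega-a.$$
By (22), $\nu s_0^{1/4}\ge\sqrt{a\nu}\ge a/\sqrt\nu$. So for $h$ above a universal constant and $\nu$ below another,
$$\mathbb E\log\frac{V_1'+V_2'}{V_1+V_2}\ge\frac c2\sqrt{h_d\nu}>0. \tag{24}$$

**Combining the cases.** By (20) and (24), there is $T_0>0$ such that the drift is positive when $T\le T_0$ and $h_k$ is large. By (15), there is $T_1>T_0$ such that it is positive when $\min\{h_1,T\}\ge T_1$. By (17), it is positive for all $T\in[T_0,T_1]$ when $h_k$ is large.

Let $h^\star$ exceed both thresholds on $h_k$. The numbers $T_0,T_1,h^\star$ depend only on $k$. If $C_k\ge T_1+h^\star$, then (14) places us in one of these cases, and Lemma 4 applies. ∎

### A.5 Optimality of the Rate

We prove Theorem 1(c). Rescale so that $\eta=1$. Take $\mathcal I=\{d-1,d\}$, $u=y_{\mathcal I}$, and
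$$N=(h_d^{-1}I+Z_{\mathcal I}G^{-1}Z_{\mathcal I}^\top)^{-1},\qquad x=NZ_{\mathcal I}G^{-1}q.$$
Since $H_{\mathcal I}$ is a multiple of the identity, rotating $Z_{\mathcal I}$ gives (19) exactly, with $0\le n_+\le h_d<1$. The logarithm of the modulus of a polynomial is subharmonic. Hence
$$\mathbb E_\varphi\log|u'|\ge\log|(1-n_+)u|\ge\log|u|+\log(1-h_d).$$
Apply Lemma 4 with the gauge $|u|$. ∎

### A.6 Extension to Sampled Gradients

We prove Theorem 2. In this subsection, subscripts on $y$ denote time. One step of (3) is
$$y'=My-\eta R(\hat\Sigma-I)y-\eta R\hat c.$$
The variables $\hat\Sigma-I$ and $\hat c$ are averages of $B$ independent centered terms with all moments finite. Their $L^s$ norms are therefore $\mathcal O(B^{-1/2})$ for each fixed $s$.

In the setting of part (a), bounding $\|R\|$ by its trace and using (5) and (8) gives $\mathbb E\|\eta R\|^{7/8}\le C(k,d)$. In the setting of part (b), we use $\|\eta R\|\le\eta h_1$. By Hölder's inequality, both $\eta R(\hat\Sigma-I)$ and $\eta R\hat c$ have $3/4$-moments of order $B^{-3/8}$.

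Let $\mathcal M_n=M_{n-1}\cdots M_0$. Expand $n$ steps, using independence between steps and subadditivity of $x^{3/4}$. This gives
$$y_n=(\mathcal M_n+E_n)y_0+e_n,\qquad \mathbb E\|E_n\|^{3/4}+\mathbb E|e_n|^{3/4}\le C(n)B^{-3/8}. \tag{25}$$
In part (a), $C(n)$ depends only on $n,k,d$.

**Convergence.** Apply Theorem 1(a) to each basis vector. We can choose $n$, depending only on $k$, $d$ and $\eta h_d$, such that
$$\mathbb E\|\mathcal M_n\|^{3/4}\le\tfrac12e^{-c_k\eta h_dn/2}.$$
For large $B$, equation (25) and the Markov property give
$$\mathbb E|y_{t+n}|^{3/4}\le e^{-c_k\eta h_dn/2}\,\mathbb E|y_t|^{3/4}+C(n)B^{-3/8}.$$
Iterate this inequality, and use (25) for the remaining steps, of which there are fewer than $n$. This proves part (a).

**Divergence.** Constants may now depend on $k,H,\lambda,\eta$. The numerator of the first coordinate of $My$ depends linearly on $y$, and injectively by the proof of Lemma 4. So (6) gives
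$$\inf_{|y|=1}\mathbb E\log|(My)_1|>-\infty.$$
Every gauge in Section A.4 dominates a multiple of the modulus of the first coordinate. Its positive drift therefore yields an $n$ such that $\mathbb E\log|\mathcal M_my|\ge2$ for all unit $y$ and all $m\in[n,2n]$.

For such $m$ and $|y_0|\ge1$, put $\Delta=\log|y_m|-\log|\mathcal M_my_0|$. Both squared norms are ratios of polynomials in the Gaussian action noises, with degrees bounded independently of $B$. By (6), both logarithms have uniformly bounded variance.

The variable $\log(|\mathcal M_my_0|/|y_0|)$ also has bounded mean, so it is uniformly tight. By (25), $\Delta\to0$ in probability as $B\to\infty$, uniformly over $|y_0|\ge1$. Since its variance is bounded, $\mathbb E\Delta\to0$ uniformly as well. For large $B$, we conclude that
$$\mathbb E\log|y_m|\ge\log|y_0|+1,\qquad \operatorname{Var}\log|y_m|\le C\qquad(|y_0|\ge1,\ n\le m\le2n).$$

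Fix such a $B\ge3k$. For $0\le j<n$, observe $\log|y_t|$ at times $0,n+j,2n+j,\dots$, stopping if it becomes negative. Let $Q_i$ be its martingale part after $i$ observations. Doob's inequality on dyadic blocks gives
$$\mathbb P(\exists i:\ Q_i\le-\rho-i/2)\le C\sum_{l\ge0}\frac{2^l}{(\rho+2^l)^2}\longrightarrow0\qquad(\rho\to\infty).$$
Take a union bound over $j$. For large $\rho$, every start with $|y_0|\ge e^\rho$ gives $|y_t|\to\infty$ with probability at least $1/2$.

It remains to leave the ball $|y|\le e^\rho$. Suppose three noises in one group equal $2w,-w,-w$, and all others vanish. Then
$$R=H,\qquad \hat\Sigma=6ww^\top/B,\qquad \hat c=3|w|^2w/B.$$
For large $|w|$, this step sends every point of the ball to norm greater than $2e^\rho$. By continuity, every noise configuration in a small neighborhood sends the whole ball outside itself. That neighborhood has positive probability.

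Thus $\mathbb P(|y_t|\to\infty)$ is bounded below uniformly over all starting points. By the Markov property and Lévy's zero-one law, it equals one. ∎
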